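# Exact Capacity of Data-to-Readout Interfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A projected quantum kernel sees only the states that a circuit delivers to its readout. The dimension of their span is known to be at most $r^2$, where $r$ is the operator Schmidt rank of the circuit across the encoder–readout cut. We replace this bound by exact values. At Schmidt rank $r$, the largest dimension is $r^2-r+1$, and one circuit maximizes the effective dimension at every regularization scale. For any prescribed sequence of crossing gates, unitary or noisy, the largest dimension is $1+\sum_j(t_j-1)\prod_{i<j}R_i$, where $R_j$ and $t_j$ are two ranks of the $j$th gate. This formula allows data re-uploading in the encoder and adaptive local measurements. For multilayer circuits it improves the earlier bounds by a factor exponential in the layer width. We also determine the capacity exactly on every tree of registers, and up to a constant factor for repeated entangling rounds on every connected graph.

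## 1 Introduction

Projected quantum kernels compare reduced states on a measured subsystem (Huang et al., 2021). The predictors of a linear projected kernel form a vector space whose dimension $D$ equals that of the span of these states. When the data are encoded elsewhere in the circuit, $D$ is limited by the gates that connect the encoder to the readout.

Anonymous (2026) formalized this connection as the *data-to-readout interface*. Their interface capacity theorem states that

$$D\le r_{\rm tr}\le r^2\le\kappa^{2b}. \tag{1}$$

Here $r_{\rm tr}$ is the rank of the encoder-to-readout channel, $r$ is the operator Schmidt rank of the entangling unitary, and $b$ gates of Schmidt rank at most $\kappa$ cross the cut. For binary crossings controlled from the encoder, they prove the better bound $(4^b+2)/3$ and observe numerically that it is attained for $b\le4$. They leave noisy crossings, adaptive measurements and re-uploading open. This leads to our question:

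*Given the gates that connect the data to the readout, exactly how many feature directions can they carry?*

We first fix only the Schmidt rank. Theorem 1 shows that $r^2$ is never attained by an entangling unitary and that the optimum is $r^2-r+1$. It also gives the optimal effective dimension at every scale.

We next fix the gates. Theorem 2 gives the capacity of every sequence of crossing channels. For $b$ entangling two-qubit unitaries in layers of width $w$, the answer is

$$\frac{4^b+2^w}{2^w+1}\quad\text{at Schmidt rank two},\qquad \frac{16^b+4^w}{4^w+1}\quad\text{at Schmidt rank four}.$$

Proposition 1 proves the observed CNOT saturation for every $b$, on the smallest possible qubit registers.

Finally, we allow several encoders and intermediate registers. Theorem 3 computes the capacity of every tree, which can be smaller than the capacity of each of its cuts. Theorem 4 determines the growth rate on arbitrary connected graphs.

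## 2 Preliminaries

**Quantum notation.** Registers are finite dimensional, and $\mathcal L(A)$ denotes the operators on $A$. A channel is a completely positive trace-preserving map. An effect is an operator $0\preceq M\preceq I$. Spans are complex; for Hermitian operators, the real span has the same dimension. A unitary of operator Schmidt rank $r$ can be written as

$$U=\sum_{k=1}^r A_k\otimes B_k \tag{2}$$

with both families linearly independent. It is *entangling* if $r\ge2$. A measurement is *informationally complete* if its effects span all operators.

**Projected kernels.** An input $x\sim P$ produces a readout state $\rho_B(x)$ and the kernel $k_B(x,x')=\mathrm{Tr}[\rho_B(x)\rho_B(x')]$. We write

$$D=\dim\mathrm{span}\{\rho_B(x):x\in\mathrm{supp}P\}.$$

The kernel integral operator has the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ as the covariance $\Sigma:Y\mapsto\mathbb E[\mathrm{Tr}(\rho_B(x)Y)\rho_B(x)]$. There are at most $D$ of them. The effective dimension is $d_{\rm eff}(\gamma)=\sum_i\lambda_i/(\lambda_i+\gamma)$.

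In the unitary model of Eq. (1), $\rho_B(x)=\mathcal N(\rho_A(x))$, where

$$\mathcal N(X)=\mathrm{Tr}_A[U(X\otimes|0\rangle\langle0|)U^\dagger],\qquad r_{\rm tr}=\mathrm{rank}\,\mathcal N.$$

**Related work.** The bounds of Anonymous (2026) are the best we know for this problem. Expanding an interaction into product terms goes back to Yao (1993) and Kremer (1995). Our upper bound for gate sequences extends the increment argument of Anonymous (2026, Proposition 8) to arbitrary channels.

The causal constraints involved are those of quantum strategies and combs (Gutoski and Watrous, 2007; Chiribella et al., 2009), whose linear spans are known (see Perinotti, 2016). For SWAP crossings, Theorem 2 reduces to the dimension of such a span. We determine how much of it passes through arbitrary gates and intermediate registers.

Theorem 1 uses Sylvester's rank inequality for sums of product operators. This idea appears in Cohen (2012), who credits an earlier result of Wu. Cohen and Yu (2013) applied it to $U^\dagger U=I$ at Schmidt rank two. We combine it with a lower bound valid at every rank, which makes quantitative the theorem of Beckman et al. (2001) that entangling unitaries signal in both directions.

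Cui et al. (2016) studied max-flow and min-cut for networks of unrestricted tensors. Our vertices must apply trace-preserving operations in a prescribed order. Theorem 4 uses their routing construction, together with signed reweighting of the kind used in circuit cutting (Peng et al., 2020).

## 3 Exact Interface Capacity

We state the results in order of increasing information about the circuit. The proofs are in Appendices A to D.

### 3.1 Capacity at Fixed Schmidt Rank

For the decomposition in Eq. (2), put $t=\dim\mathrm{span}\{A_l^\dagger A_k\}_{k,l}$.

**Theorem 1 (Optimal Schmidt-rank bound).** *For every unitary of operator Schmidt rank $r$, every encoder and every input distribution,*

$$D\le r_{\rm tr}\le t\le r^2-r+1, \tag{3}$$

$$d_{\rm eff}(\gamma)\le\frac1{1+r\gamma}+\frac{r^2-r}{1+r^2\gamma}\qquad(\gamma>0). \tag{4}$$

*For each $r\ge2$, one circuit on $O(\log r)$ qubits with a uniform input attains equality throughout Eq. (3), and in Eq. (4) for all $\gamma$.*

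*If $t=r^2-r+1$, then $\mathrm{span}\{B_k\}=W\mathcal E$ for a unitary $W$ and a unital $*$-algebra $\mathcal E$.*

The extremal kernel has one eigenvalue $1/r$ and $r^2-r$ eigenvalues $1/r^2$. Thus the maximal dimension is reached without any eigenvalue being much smaller than the average.

### 3.2 Capacity at Fixed Crossing Gates

A *crossing* is a channel $\mathcal G$ on two ports, $a$ in the encoder and $\beta$ in the readout. Inserting a state $\sigma$ at $a$ and then observing an effect $M$ there induces the map

$$\mathcal G^{\sigma,M}(Y)=\mathrm{Tr}_a[(M\otimes I)\,\mathcal G(\sigma\otimes Y)]$$

on $\beta$. Define

$$\mathsf S=\mathrm{span}\{\mathcal G^{\sigma,M}\}_{\sigma,M},\qquad \mathsf T=\mathrm{span}\{\mathcal G^{\sigma,I}\}_{\sigma},\qquad R=\dim\mathsf S,\qquad t=\dim\mathsf T.$$

Then $1\le t\le R$. For a unitary crossing, $R=r^2$ and $t$ agrees with Section 3.1 (Appendix C.1).

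Fix crossings $\mathcal G_1,\dots,\mathcal G_b$, with ranks $(R_j,t_j)$. A *realization* starts from a product state on registers of any size and applies arbitrary local channels before, between and after the crossings. Everything local to the encoder may depend on $x$. Nothing local to the readout may depend on $x$. This model includes local noise, adaptive local measurements and re-uploading in the encoder. The *capacity* $\mathrm{Cap}$ is the largest $D$ over all realizations and input distributions.

**Theorem 2 (Exact capacity of a crossing sequence).** *For arbitrary crossing channels,*

$$\boxed{\ \mathrm{Cap}=1+\sum_{j=1}^b(t_j-1)\prod_{i<j}R_i.\ } \tag{5}$$

*The maximum is attained with $x$ loaded once as a basis state and all later local operations fixed and unitary. If the ports have bounded dimension, $O(b)$ qubits suffice. On these registers, Haar-almost every choice of the local unitaries attains the maximum.*

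Thus re-uploading and adaptivity never raise the capacity. For unitary crossings, the attaining circuit lies in the model of Eq. (1), so Eq. (5) is also the largest possible $r_{\rm tr}$.

A *layer* consists of gates on disjoint ports with no local operations between them. It counts as one crossing in Theorem 2.

**Corollary 1 (Gate counts and layers).**

1. *The largest capacity of $b$ unitary crossings of Schmidt rank at most $\kappa$ is $(\kappa^{2b+1}+1)/(\kappa+1)$.*
2. *If $b$ gates with common ranks $(R,t)$, $R>1$, are arranged in layers of width $w$, then*

$$\mathrm{Cap}=1+(t^w-1)\frac{R^b-1}{R^w-1}. \tag{6}$$

For CNOT crossings we can also find the exact register size needed.

**Proposition 1 (Saturation on minimal registers).** *Take $b\ge1$ CNOT crossings, controlled from the encoder, with $b$ qubits in each register. For Haar-almost every choice of interleaved local unitaries, $r_{\rm tr}=(4^b+2)/3$. This value is impossible if either register has fewer than $b$ qubits.*

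### 3.3 Capacity of Register Networks

Now place a register at each vertex of a graph. One vertex is the readout $B$. Every other vertex is an *encoder*, whose local operations may depend on $x$, or a *relay*, whose local operations may not. A schedule applies crossing $\mathcal G_j$ on a specified edge at step $j$. Realizations and capacity are defined as before.

Suppose first that the graph is a tree rooted at $B$. For each crossing, take $a$ to be the port farther from the root. Let $J_v$ be the set of steps on the edge from $v$ to its parent, and put

$$c_j=(t_j-1)\prod_{i\in J_v,\ i<j}R_i\qquad(j\in J_v).$$

Give each nonroot vertex a counter $F_v=1$. At step $j\in J_v$, update only that counter:

$$F_v\leftarrow\begin{cases}F_v+c_j,&v\text{ an encoder},\\[2pt] \min\Big\{F_v+c_j,\ \prod_{u\text{ child of }v}F_u\Big\},&v\text{ a relay}.\end{cases} \tag{7}$$

Empty products equal one.

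**Theorem 3 (Exact capacity of a tree).** *For every tree, set of encoders and schedule of crossing channels, $\mathrm{Cap}$ is the product of the final counters of the children of $B$.*

For graphs that may contain cycles, we determine the order of growth.

**Theorem 4 (Growth on arbitrary graphs).** *Consider a connected graph with $\nu$ edges, at least one encoder, and all vertices within distance $\ell$ of $B$. Fix a round of unitary crossings, with Schmidt ranks $r_j$, that includes an entangling gate on every edge. Let*

$$\mu=\min_{\mathcal Z}\ \prod_{j\text{ in the round crossing }\partial\mathcal Z}r_j^2,$$

*where $\mathcal Z$ ranges over vertex sets containing all encoders but not $B$. The capacity of $L\ge\ell$ repetitions of the round satisfies*

$$2^{-\nu}\mu^{L-\ell}\le\mathrm{Cap}\le\mu^L.$$

## 4 Exact Values for Standard Circuits

The values below follow from the theorems; we ran no numerical experiments. Appendix C.1 computes the gate ranks.

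### 4.1 Layered Two-Qubit Gates

**Table 1: Capacity of $b$ gates in layers of width $w$.** The earlier bounds are those of Anonymous (2026) under arbitrary interleaving.

| Crossing | $(R,t)$ | Earlier bound | Exact capacity |
|---|---|---|---|
| CNOT, or any two-qubit unitary of Schmidt rank 2 | $(4,2)$ | $(4^b+2)/3$ | $\dfrac{4^b+2^w}{2^w+1}$ |
| Any other entangling two-qubit unitary | $(16,4)$ | $16^b$ | $\dfrac{16^b+4^w}{4^w+1}$ |
| CNOT with two-qubit depolarizing probability $0<p<1$ | $(5,2)$ | left open | $1+(2^w-1)\dfrac{5^b-1}{5^w-1}$ |

At $w=1$, the first row gives the ranks $2,6,22,86$ measured by Anonymous (2026). At $w=b$, the first two rows give their single-layer values $2^b$ and $4^b$. Between these cases the gain can change the exponent. Two layers of CNOTs have capacity $\Theta(2^{3b/2})$, against the earlier $O(4^b)$. For two layers of four CNOTs, the capacity is $3856$ and the earlier bound is $21846$.

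### 4.2 Noise and Relays

Noise acting independently on the two sides is a local channel, so it cannot raise the capacity. Correlated noise can. Sequential depolarized CNOTs have capacity $(5^b+3)/4$. This exceeds the noiseless capacity from $b=2$ onward and exceeds $4^b$ from $b=7$ onward.

Next take a path $A$–$C$–$B$ with encoder $A$ and relay $C$. Apply CNOTs on the edges in the order $CB,AC,AC,CB$. Each of the two cuts has capacity $6$ by Theorem 2. In Eq. (7), the relay counter stays at $1$ after the first step and ends at $\min\{1+4,6\}=5$. The network therefore has capacity $5$, below that of either cut.

## 5 Conclusion

Two ranks per crossing, together with the schedule, determine the capacity of every two-register interface and every tree of registers. When only the Schmidt rank of a unitary is fixed, the optimal dimension is $r^2-r+1$, and the optimal effective dimension is also explicit.

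Theorems 2 to 4 concern exact dimension. Their attaining kernels can have very small eigenvalues, so they do not imply that every direction is resolvable with few measurements. The optimal spectrum for a fixed gate sequence remains open, as does the exact capacity on graphs with cycles.

---

**Organization of the appendices.** Appendix A proves Theorem 1. Appendix B proves Theorem 3 and deduces Theorem 2. Appendix C computes gate ranks and proves Corollary 1 and Proposition 1. Appendix D proves Theorem 4.

## A Schmidt-Rank Capacity Proofs

For the unitary in Eq. (2), let $t'=\dim\mathrm{span}\{B_l^\dagger B_k\}_{k,l}$.

**Lemma 1 (Two-sided constraints).** *We have $t,t'\ge r$ and $t+t'\le r^2+1$. If $t'=r$, then $\mathrm{span}\{B_k\}=W\mathcal E$ for a unitary $W$ and a unital $*$-algebra $\mathcal E$.*

*Proof.* Put $\mathcal B=\mathrm{span}\{B_k\}$, $\mathcal E=\mathrm{span}\{B_l^\dagger B_k\}$ and $\mathcal L=\mathcal L(A)$. Left multiplication by $U^\dagger$ is an injective linear map

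$$\mathcal L\otimes\mathcal B\longrightarrow\mathcal L\otimes\mathcal E. \tag{8}$$

Hence $r\le t'$. By symmetry, $r\le t$.

Let $N_A$ and $N_B$ be the matrices whose $r^2$ columns are the vectorizations of $A_l^\dagger A_k$ and $B_l^\dagger B_k$. Their ranks are $t$ and $t'$. The identity $U^\dagger U=I\otimes I$ says that $N_AN_B^\top$ has rank one. Sylvester's inequality gives $t+t'-r^2\le1$.

Suppose $t'=r$, so that Eq. (8) is onto. Any two elements of $\mathcal L\otimes\mathcal E$ have the form $U^\dagger X$ and $U^\dagger Y$ with $X,Y\in\mathcal L\otimes\mathcal B$, and

$$(U^\dagger X)^\dagger(U^\dagger Y)=X^\dagger Y\in\mathcal L\otimes\mathcal E.$$

The space $\mathcal E$ is closed under adjoints, and it contains $I$ because $U^\dagger U=I$. It is therefore a unital $*$-algebra.

Since $\mathcal L\otimes\mathcal B=U(\mathcal L\otimes\mathcal E)$, the space $\mathcal B$ is a right $\mathcal E$-module. Moreover, Eq. (8) is a module isomorphism $\mathcal B^{\oplus\dim\mathcal L}\cong\mathcal E^{\oplus\dim\mathcal L}$. The algebra $\mathcal E$ is semisimple, so comparing multiplicities of simple modules gives $\mathcal B\cong\mathcal E$. Thus $\mathcal B=B_*\mathcal E$ for some $B_*\in\mathcal B$.

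The operator $B_*$ is invertible because $U\in(I\otimes B_*)(\mathcal L\otimes\mathcal E)$. In its polar decomposition $B_*=W|B_*|$, the factor $|B_*|$ is an invertible element of $\mathcal E$. Hence $\mathcal B=W\mathcal E$. □

*Proof of Theorem 1.* We have

$$\mathcal N(X)=\sum_{k,l}\mathrm{Tr}(A_l^\dagger A_kX)\,B_k|0\rangle\langle0|B_l^\dagger. \tag{9}$$

The coefficient functionals span a space of dimension $t$, so $D\le r_{\rm tr}\le t$. Lemma 1 gives $t\le r^2+1-t'\le r^2-r+1$. Equality forces $t'=r$, which proves the algebra statement.

*Effective dimension.* We have $\mathrm{Tr}\,\Sigma=\mathbb E\,\mathrm{Tr}\rho_B(x)^2\le1$, which settles $r=1$. Let $r\ge2$ and $N=r^2-r$.

By Eq. (9), all readout states are supported on $\mathrm{span}\{B_k|0\rangle\}$. If $\Pi$ projects onto this space, then

$$\lambda_1\ge\frac{\mathrm{Tr}[\Pi\,\Sigma(\Pi)]}{\mathrm{Tr}\,\Pi^2}=\frac1{\mathrm{Tr}\,\Pi}\ge\frac1r.$$

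There are at most $N$ other nonzero eigenvalues. The function $g(\lambda)=\lambda/(\lambda+\gamma)$ is increasing and concave, so

$$d_{\rm eff}(\gamma)\le g(\lambda_1)+N\,g\Big(\frac{1-\lambda_1}{N}\Big).$$

For $\lambda_1\ge1/r$ we have $(1-\lambda_1)/N\le1/r^2\le\lambda_1$, so the right side is nonincreasing in $\lambda_1$. Its value at $\lambda_1=1/r$ is the bound in Eq. (4).

*Attainment.* We use a standard Sidon-set construction. Put $s_k=k+2rk^2$ for $0\le k<r$. For $k\ne l$, the difference

$$s_k-s_l=(k-l)\big(1+2r(k+l)\big)$$

determines $k-l$ through its residue modulo $2r$, and then determines $k+l$. These differences are therefore distinct and nonzero. Their absolute values are below $2r^3$, so they remain distinct and nonzero modulo $Q$, the least power of two with $Q\ge4r^3$.

Let $\omega=e^{2\pi i/Q}$ and $Z|x\rangle=\omega^x|x\rangle$ on $A=\mathbb C^Q$. On $\lceil\log_2r\rceil$ readout qubits, choose orthogonal projectors $\Pi_0,\dots,\Pi_{r-1}$ that sum to $I$ and satisfy $\Pi_k|k\rangle=|k\rangle$. Choose a unitary $V$ with $V|0\rangle=r^{-1/2}\sum_{k<r}|k\rangle$. Then

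$$U=\sum_{k<r}Z^{s_k}\otimes\Pi_kV$$

is unitary. Both families are linearly independent, so its Schmidt rank is $r$.

Encode a uniform $x\in\mathbb Z_Q$ as $|x\rangle$. The readout state is $r^{-1/2}\sum_k\omega^{s_kx}|k\rangle$, and

$$k_B(x,x')=\frac1r+\frac1{r^2}\sum_{k\ne l}\omega^{(s_k-s_l)(x-x')}.$$

Distinct characters are orthonormal. The nonzero spectrum thus consists of $1/r$ once and $1/r^2$ with multiplicity $r^2-r$. This gives equality in Eqs. (3) and (4). □

## B Crossing-Sequence and Tree Proofs

### B.1 The channel presented across an edge

For each crossing, fix a default state $\sigma_j^0$ on its port $a$, and put

$$\Phi_j=\mathcal G_j^{\sigma_j^0,I},\qquad \mathsf T_j^0=\mathrm{span}\{\mathcal G_j^{\sigma,I}-\Phi_j\}_\sigma.$$

Every map in $\mathsf T_j^0$ has traceless outputs, whereas $\Phi_j$ preserves trace. Hence $\dim\mathsf T_j^0=t_j-1$. Evaluating a map on a fixed state and taking the trace defines a functional $\varepsilon_j$ with

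$$\varepsilon_j(\Phi_j)=1,\qquad \varepsilon_j(\mathsf T_j^0)=0. \tag{10}$$

The functionals $\mathcal A\mapsto\mathrm{Tr}[M\mathcal A(\sigma)]$ span the dual of the space of linear maps on $\mathcal L(a)$. We can therefore write

$$\mathcal G_j=\sum_{k=1}^{R_j}\mathcal A_{j,k}\otimes\mathcal B_{j,k}, \tag{11}$$

where $\{\mathcal B_{j,k}\}_k$ is a basis of $\mathsf S_j$. For the same reason, $R_j$ is the least number of terms in a product expansion of $\mathcal G_j$.

Fix a realization on a tree, a nonroot vertex $v$ and a time $\tau$. Let $J_v^\tau=\{j\in J_v:j\le\tau\}$. For $\mathbf k=(k_j)_{j\in J_v^\tau}$, run the subtree of $v$ through step $\tau$, using $\mathcal A_{j,k_j}$ in place of each crossing $j\in J_v^\tau$. Let $\alpha^\tau_{v,\mathbf k}(x)$ be the trace of the resulting operator, and define

$$\Lambda_v^\tau(x)=\sum_{\mathbf k}\alpha^\tau_{v,\mathbf k}(x)\bigotimes_{j\in J_v^\tau}\mathcal B_{j,k_j}.$$

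This is the channel that the subtree implements when the parent supplies a separate system for each crossing. It is the scalar $1$ when $J_v^\tau$ is empty.

Let $\mathcal H_v^\tau$ be the span of the functions $\alpha^\tau_{v,\mathbf k}$. It consists of all functions obtained by applying a linear functional to $\Lambda_v^\tau(x)$. It contains the constants, by trace preservation. Its dimension is

$$h_v^\tau=\dim\mathcal H_v^\tau=\dim\mathrm{span}_x\Lambda_v^\tau(x).$$

### B.2 Upper and lower bounds for one edge

**Lemma 2 (Growth of the span).** *In every realization:*

1. *If $\tau\notin J_v$, then $h_v^\tau=h_v^{\tau-1}$.*
2. *If $\tau\in J_v$, then $h_v^\tau\le h_v^{\tau-1}+c_\tau$.*
3. *If $v$ is a relay, then $h_v^\tau\le\prod_{u\text{ child of }v}h_u^\tau$. Likewise, $D\le\prod_{u\text{ child of }B}h_u^b$.*

*Proof.* (1) Every additional operation on the subtree preserves trace, so the coefficients $\alpha$ do not change.

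(2) Fix the indices $\mathbf k$ of the earlier crossings. Let $\xi_{\mathbf k}(x)$ be the operator on port $a$ just before step $\tau$, with the rest of the subtree traced out. Its trace is $\alpha_{v,\mathbf k}^{\tau-1}(x)$. Extending $\mathcal G^{\sigma,I}$ linearly in $\sigma$, we have

$$\Lambda_v^\tau(x)=\sum_{\mathbf k}\Big(\bigotimes_{j\in J_v^{\tau-1}}\mathcal B_{j,k_j}\Big)\otimes\mathcal G_\tau^{\xi_{\mathbf k}(x),I}.$$

Every operator $\xi$ is a linear combination of states, so $\mathcal G_\tau^{\xi,I}-(\mathrm{Tr}\,\xi)\Phi_\tau\in\mathsf T_\tau^0$. Therefore

$$\Lambda_v^\tau(x)-\Lambda_v^{\tau-1}(x)\otimes\Phi_\tau\ \in\ \mathsf K_\tau:=\Big(\bigotimes_{j\in J_v^{\tau-1}}\mathsf S_j\Big)\otimes\mathsf T_\tau^0. \tag{12}$$

The space $\mathsf K_\tau$ is independent of $x$ and has dimension $c_\tau$.

(3) Expand the crossings between $v$ and its children by Eq. (11) as well. Each term factors into one operator for each child subtree and an operator at $v$ that is independent of $x$. Thus each $\alpha^\tau_{v,\mathbf k}$ is a fixed linear combination of the products $\prod_u\alpha^\tau_{u,\mathbf k_u}$. The same argument applies to the entries of $\rho_B(x)$. □

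The next lemma shows that any prescribed part of each increment in Eq. (12) can be filled, simultaneously for all steps.

**Lemma 3 (Filling the increments).** *Suppose $v$ holds a growing classical record, generated independently of its interaction with its parent. For $j\in J_v$, let $\mathcal F^j$ be the span of the functions $x\mapsto\Pr[E\mid x]$, over events $E$ determined by the record before step $j$. Let integers $m_j$ satisfy*

$$0\le m_j\le c_j,\qquad 1+\sum_{i\in J_v^j}m_i\le\dim\mathcal F^j.$$

*Then $v$ can act, using only its record and private randomness, so that $h_v^\tau\ge1+\sum_{j\in J_v^\tau}m_j$ for every $\tau$.*

*Proof.* Let $N=\sum_jm_j$. We may assume $N>0$. In increasing order of $j$, choose events $E_{j,1},\dots,E_{j,m_j}$ determined before step $j$, so that their probabilities $f_{j,i}(x)$, together with all earlier choices and the constant $1$, are linearly independent. The dimension hypothesis permits each choice.

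The space $\mathsf K_j$ is spanned by maps of the form

$$\Delta=\Big(\bigotimes_{l\in J_v,\ l<j}\mathcal G_l^{\sigma_l,M_l}\Big)\otimes\big(\mathcal G_j^{\sigma_j,I}-\Phi_j\big).$$

Choose $m_j$ linearly independent maps $\Delta_{j,i}$ of this form. Using the states and effects of $\Delta_{j,i}$, define *test $(j,i)$* on the edge to the parent:

- At each crossing $l<j$, insert a fresh $\sigma_l$. Afterwards, measure the port with $\{M_l,I-M_l\}$.
- At crossing $j$, insert $\sigma_j$ if every earlier outcome was $M_l$ and $E_{j,i}$ occurred. Otherwise insert $\sigma_j^0$. Discard the port afterwards.
- At every later crossing, insert the default state and discard the port afterwards.

For $\tau<j$, this test presents a channel independent of $x$. For $\tau\ge j$, write $\Phi_{(j,\tau]}=\bigotimes_{l\in J_v^\tau,\ l>j}\Phi_l$. Summing over the measurement outcomes shows that the test presents

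$$\Big(\bigotimes_{l\in J_v,\ l<j}\mathcal G_l^{\sigma_l,I}\Big)\otimes\Phi_j\otimes\Phi_{(j,\tau]}\ +\ f_{j,i}(x)\,\Delta_{j,i}\otimes\Phi_{(j,\tau]}.$$

Let $v$ pick one of the $N$ tests uniformly at the start. Then, for some $\Xi^\tau$ independent of $x$,

$$\Lambda_v^\tau(x)=\Xi^\tau+\frac1N\sum_{j\in J_v^\tau}\sum_{i=1}^{m_j}f_{j,i}(x)\,\Delta_{j,i}\otimes\Phi_{(j,\tau]}. \tag{13}$$

The maps $\Delta_{j,i}\otimes\Phi_{(j,\tau]}$ are linearly independent. Indeed, take the smallest $j$ that occurs in a nontrivial relation, and apply $\varepsilon_l$ to every tensor factor $l>j$. By Eq. (10), all terms with a larger first index vanish. What remains is a nontrivial relation among the $\Delta_{j,i}$, a contradiction.

Applying dual functionals to Eq. (13) shows that $\mathcal H_v^\tau$ contains each $f_{j,i}$ with $j\le\tau$, up to an additive constant. It also contains $1$, which proves the bound. □

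### B.3 Proofs of the capacity formulas

To *probe* a crossing, a vertex inserts half of a fresh maximally entangled pair into its port. Immediately after the crossing, it performs an informationally complete measurement on the pair and records the outcome.

*Proof of Theorem 3.* Write $F_v^\tau$ for the counter after step $\tau$. Lemma 2 and induction on $\tau$ give $h_v^\tau\le F_v^\tau$. Its last clause then gives the upper bound on $D$.

For attainment, first note that the counters never decrease. At each relay, $F_v\le\prod_uF_u$ holds initially. Given these inequalities, an update by Eq. (7) cannot lower a counter, and it preserves all of them. Hence, for $j\in J_v$,

$$m_j:=F_v^j-F_v^{j-1}\in[0,c_j].$$

Let $x=(x_v)_{v\text{ encoder}}$ be uniform on a product set in which $x_v$ takes $F_v^b$ values. We construct the operations from the leaves upward. The inductive claim is that $h_v^\tau=F_v^\tau$ for all $\tau$, and that $\Lambda_v^\tau$ depends only on the coordinates of encoders in the subtree of $v$.

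If $v$ is an encoder, it supplies fixed states to its children's crossings, discards their outputs, and uses $x_v$ as its record. Then $\dim\mathcal F^j=F_v^b\ge F_v^j$, so Lemma 3 applies.

If $v$ is a relay, it probes every crossing with a child. Its record through time $\tau$ is the outcome of an informationally complete measurement on the Choi state of $\bigotimes_u\Lambda_u^\tau(x)$. The outcome probabilities therefore span all products of functions from the spaces $\mathcal H_u^\tau$. These spaces depend on disjoint coordinates of a product set. For $j\in J_v$, it follows that

$$\dim\mathcal F^j=\prod_uF_u^{j-1}\ge F_v^j,$$

and Lemma 3 applies again. In both cases, the upper bound turns $h_v^\tau\ge F_v^\tau$ into equality.

Finally, the root probes all its crossings and keeps the record as its state. The same argument gives $D=\prod_uF_u^b$. □

*Proof of Theorem 2.* Equation (5) is Theorem 3 for a tree with one edge.

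In the attaining realization, store $x$ in a basis register. Hold the choice of test in a uniform superposition that is used only as a control. Implement each preparation and measurement by a fixed controlled unitary on fresh local ancillas. The enlarged readout state determines the original record distribution linearly, so $D$ cannot decrease.

The input and the test index each need at most $\lceil\log_2\mathrm{Cap}\rceil$ qubits. For bounded ports this is $O(b)$, and each crossing uses $O(1)$ further qubits.

Now fix these registers and inputs. Some minor of order $\mathrm{Cap}$ of the matrix with columns $\rho_B(x)$ is nonzero at our choice of local unitaries. It is a real-analytic function on a connected product of unitary groups, so it is nonzero almost everywhere. □

## C Gate Ranks and Minimal-Register Proofs

### C.1 Ranks of standard crossings

**Unitary crossings.** Equation (2) gives

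$$\mathcal G=\sum_{k,l}(A_k\cdot A_l^\dagger)\otimes(B_k\cdot B_l^\dagger).$$

Both families of $r^2$ maps are linearly independent, so $R=r^2$. Also,

$$\mathcal G^{\sigma,I}=\sum_{k,l}\mathrm{Tr}(A_l^\dagger A_k\sigma)\,B_k\cdot B_l^\dagger,$$

so $\dim\mathsf T=\dim\mathrm{span}\{A_l^\dagger A_k\}$.

**Two-qubit unitaries.** Their Schmidt rank is $1$, $2$ or $4$ (Dür et al., 2002). If $r=4$, Lemma 1 and $\dim\mathcal L(\mathbb C^2)=4$ give $t=4$. Every unitary of Schmidt rank two becomes diagonal after multiplication by local unitaries on both sides (Cohen and Yu, 2013, Theorem 1). On qubits this gives $t\le2$, and Lemma 1 gives $t=2$.

**Depolarized CNOT.** Let $P_k=|k\rangle\langle k|$, let $X$ be the Pauli flip, and put $\mathcal D(Y)=\mathrm{Tr}(Y)I/2$. The channel is

$$\mathcal G=(1-p)\sum_{k,l\in\{0,1\}}(P_k\cdot P_l)\otimes(X^k\cdot X^l)+p\,\mathcal D\otimes\mathcal D.$$

Every map $P_k\cdot P_l$ sends $P_0$ to a multiple of itself, and every map $X^k\cdot X^l$ fixes $|+\rangle\langle+|$. The map $\mathcal D$ sends both states to $I/2$. The five maps on each side are therefore independent, and $R=5$. Finally,

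$$\mathcal G^{\sigma,I}=\sum_{k=0}^1\mathrm{Tr}(P_k\sigma)\big[(1-p)X^k\cdot X^k+p\mathcal D\big],$$

so $t=2$.

*Proof of Corollary 1.* Equation (5) is nondecreasing in every $R_j$ and $t_j$. By Theorem 1, their largest values are $\kappa^2$ and $\kappa^2-\kappa+1$, and one gate attains both. Summing the geometric series proves (1).

Product states and product effects span all operators on a composite port. Hence $\mathsf S$ and $\mathsf T$ for a layer are the tensor products of the corresponding spaces of its gates. A layer has ranks $(R^w,t^w)$, and applying Eq. (5) to $b/w$ layers proves (2). □

### C.2 CNOT saturation without ancillas

*Proof of Proposition 1.* An $n$-qubit register has operator dimension $4^n$. Since $(4^b+2)/3>4^{b-1}$, each register needs at least $b$ qubits. By Theorem 2 and the analytic-minor argument, it remains to exhibit one circuit attaining the bound.

By local conjugation, crossing $j$ can be made equal to $P_{j,0}\otimes I+P_{j,1}\otimes X_j$. Here $P_{j,0}$ and $P_{j,1}$ are any complementary projectors of equal rank, and $X_j$ flips readout qubit $j$. With $K_s=P_{b,s_b}\cdots P_{1,s_1}$, we have

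$$\langle s|\mathcal N(Y)|s'\rangle=\mathrm{Tr}(K_{s'}^\dagger K_sY).$$

Thus $r_{\rm tr}=\dim\mathcal E$, where $\mathcal E=\mathrm{span}\{K_{s'}^\dagger K_s\}$.

Write $\{H\}'$ for the commutant of $H$. We construct by induction such projectors on $\mathbb C^{2^b}$, and a Hermitian $H$, with

$$\dim\mathcal E=\frac{4^b+2}3,\qquad \mathcal E\cap\{H\}'=\mathbb CI. \tag{14}$$

For $b=0$, take $\mathcal E=\mathbb C$ and $H=0$.

Assume Eq. (14), and rescale $H$ so that $\|H\|<\pi/4$. Add one qubit and replace each old projector $P$ by $I_2\otimes P$. Put a new crossing before all the others, with projectors $V(|a\rangle\langle a|\otimes I)V^\dagger$ for $a=0,1$, where

$$V=\begin{pmatrix}\cos H&-\sin H\\ \sin H&\cos H\end{pmatrix}.$$

The new span $\widetilde{\mathcal E}$ is generated by $I_2\otimes\mathcal E$ multiplied on each side by one of these two projectors. Therefore

$$V^\dagger\widetilde{\mathcal E}V=\begin{pmatrix}\Theta_0\mathcal E&\Theta_1\mathcal E\\ \Theta_1\mathcal E&\Theta_0\mathcal E\end{pmatrix}, \tag{15}$$

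where the four blocks vary independently and

$$\Theta_0Y=\cos H\,Y\cos H+\sin H\,Y\sin H,\qquad \Theta_1Y=\sin H\,Y\cos H-\cos H\,Y\sin H.$$

Let $\theta_m$ be the eigenvalues of $H$. In its eigenbasis, $\Theta_0$ and $\Theta_1$ multiply entry $(m,n)$ by $\cos(\theta_m-\theta_n)$ and $\sin(\theta_m-\theta_n)$, respectively. Since $|\theta_m-\theta_n|<\pi/2$, the map $\Theta_0$ is invertible and fixes $\{H\}'$ pointwise. The map $\Theta_1$ has kernel $\{H\}'$ and range orthogonal to $\{H\}'$. It follows that

$$\dim\widetilde{\mathcal E}=2\dim\mathcal E+2(\dim\mathcal E-1)=\frac{4^{b+1}+2}3.$$

To maintain the second condition in Eq. (14), set

$$\widetilde H=V\begin{pmatrix}H&I\\ I&H\end{pmatrix}V^\dagger.$$

The spectra of $H+I$ and $H-I$ are disjoint. Hence the commutant of the middle matrix consists of the matrices $\left(\begin{smallmatrix}Y&Y'\\ Y'&Y\end{smallmatrix}\right)$ with $Y,Y'\in\{H\}'$. Suppose such a matrix lies in the space in Eq. (15). Then $Y'$ lies in the range of $\Theta_1$, so $Y'=0$. Also $Y=\Theta_0^{-1}Y\in\mathcal E\cap\{H\}'$, so $Y$ is scalar. This completes the induction. □

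## D General-Network Proof

*Proof of Theorem 4.* For the upper bound, merge a minimizing set $\mathcal Z$ into one encoder and its complement into one readout. Since $t_j\le R_j$, the right side of Eq. (5) is at most $\prod_jR_j=\mu^L$.

For the lower bound, we use the first $L-\ell$ rounds to create correlations along the edges, and the last $\ell$ rounds to collect them at $B$.

*Edge correlations.* In the first $L-\ell$ rounds, both endpoints probe every crossing. Before measurement, a crossing of Schmidt rank $r_j$ produces a density operator of operator Schmidt rank $r_j^2$. The measurements are informationally complete, so the matrix of joint outcome probabilities also has rank $r_j^2$.

Let $R_e$ be the product of $r_j^2$ over one round on edge $e=\{u,v\}$, and put $q_e=\lfloor(L-\ell)\log_2R_e\rfloor$. The two records $y_{e,u},y_{e,v}$ have a joint probability matrix of rank $R_e^{L-\ell}\ge2^{q_e}$. There are therefore real functions, indexed by $s,s'\in\{0,1\}^{q_e}$, such that

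$$\mathbb E\big[\phi^s_{e,u}(y_{e,u})\,\phi^{s'}_{e,v}(y_{e,v})\big]=\delta_{ss'}. \tag{16}$$

Records on different edges are independent.

*Routing.* Following Cui et al. (2016), replace each edge $e$ by $q_e$ parallel copies. Menger's theorem gives $n$ edge-disjoint simple paths from the encoders to $B$, where

$$n=\min_{\mathcal Z}\sum_{e\in\partial\mathcal Z}q_e\ge(L-\ell)\log_2\mu-\nu.$$

Let the input be $x\in\{0,1\}^n$, and fix $z\in\{0,1\}^n$. Label each edge copy by a bit. Let $\chi_v$ be the indicator that the labels at $v$ satisfy the following conditions:

- Unused copies carry $0$.
- Consecutive copies on a path through $v$ agree.
- If path $i$ starts at $v$, its first copy carries $x_i$.
- If $v=B$, the last copy of path $i$ carries $z_i$.

There is exactly one globally valid labeling if $x=z$, and none otherwise. Define

$$w_v=\sum_{(s_e)_{e\ni v}}\chi_v\big((s_e)_{e\ni v}\big)\prod_{e\ni v}\phi^{s_e}_{e,v}(y_{e,v}).$$

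Each vertex can compute its own weight. Only encoder weights involve $x$, and only $w_B$ involves $z$. By Eq. (16),

$$\mathbb E\prod_vw_v=\delta_{xz}. \tag{17}$$

*Collection.* An entangling crossing can convey an unbiased estimate of a bounded real number in either direction. By Lemma 1, the sender has two states $\sigma^\pm$ that give a probing receiver different outcome distributions. Distinct probability vectors are linearly independent, so some real function $g$ of the outcome has mean $\pm1$ under $\sigma^\pm$. To convey $W\in[-K,K]$, the sender inserts $\sigma^\pm$ with probability $(1\pm W/K)/2$. The receiver's estimate $\widehat W=Kg$ then has mean $W$.

Take a breadth-first spanning tree rooted at $B$. In round $L-d+1$, each vertex $v$ at distance $d\ge1$ conveys

$$W_v=w_v\prod_{u\text{ child of }v}\widehat W_u$$

to its parent. This quantity has finitely many possible values, so a bound $K$ independent of $x$ exists. All other crossings in these rounds receive fresh fixed states, and their outputs are discarded.

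Conditional on $x$ and the records $y$, different child subtrees use independent randomness. By induction, the conditional mean of $\widehat W_v$ is the product of the weights in the subtree of $v$. Equation (17) now gives

$$\mathbb E\Big[w_B\prod_{u\text{ child of }B}\widehat W_u\ \Big|\ x\Big]=\delta_{xz}.$$

The protocol does not depend on $z$. For each $z$, the quantity inside the expectation is a function of the final record at $B$, and hence an observable on $B$. The $2^n$ states $\rho_B(x)$ are therefore linearly independent, and $\mathrm{Cap}\ge2^n\ge2^{-\nu}\mu^{L-\ell}$. □
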